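# The Best Fixed Metric in Projection and Contraction Methods for Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** He's projection and contraction methods contain an arbitrary positive definite matrix $G$. We determine, in worst-case order, how much can be gained by choosing it. The mapping is monotone and 1-Lipschitz, and a global error bound holds with a large constant $\kappa$. The method uses He's steplength with fixed admissible parameters, which may be tailored to the problem but not to the starting point. With $G=I$, the error is halved in $O(\kappa^2)$ iterations. For affine equations a suitable $G$ reduces this to $O(\kappa)$, which is sharp in dimension $n\ge\kappa$. For general problems in the plane the best order is exactly $\kappa^{5/3}$. In each dimension $n\ge3$ there is a single nonlinear problem on which no $G$ improves the order $\kappa^2$.

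**Key Words.** Variational inequality, Projection and contraction method, Preconditioning, Error bound, Lower bound.

**AMS Classification.** 90C33, 65K15, 65F08.

## 1. Introduction

Given a closed convex set $\Omega\subset R^n$ and a monotone mapping $F:R^n\to R^n$, the problem VI$(\Omega,F)$ asks for a point $u^*\in\Omega$ with
$$F(u^*)^T(u-u^*)\ge0,\qquad\forall u\in\Omega.$$
For $\beta>0$ put
$$v=P_\Omega[u-\beta F(u)],\qquad e(u,\beta)=u-v,\qquad d(u,\beta)=e(u,\beta)-\beta[F(u)-F(v)].$$
We call $\beta$ *admissible* if, for some $\delta>0$,
$$\beta[F(u)-F(w)]^T(u-w)\le(1-\delta)\|u-w\|^2,\qquad\forall u,w\in R^n.$$
Under this condition He [8] introduced the following projection and contraction (PC) methods. Closely related methods are due to Solodov and Tseng [11] and Sun [12].

**PC Method.** Fix an admissible $\beta$, a number $\gamma\in(0,2)$, and a symmetric positive definite matrix $G$. A solution is left unchanged. Any other iterate $u$ is followed by
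$$u^+=u-hG^{-1}d,\qquad h=\gamma\,\frac{e^Td}{d^TG^{-1}d},\tag{1}$$
where $e=e(u,\beta)$ and $d=d(u,\beta)$.

The projection stays Euclidean whatever $G$ is. He points out that the extragradient method can be slow on ill-conditioned problems, and he ends [8] by suggesting that the freedom in $G$ should give more efficient methods. The purpose of this paper is to find out how far that suggestion can be carried.

For $\kappa\ge1$, let $\mathcal P_n(\kappa)$ be the class of problems in $R^n$ in which $F$ is monotone and 1-Lipschitz and there is a solution $u^*$ with
$$\|u-u^*\|\le\kappa\|e(u,1)\|,\qquad\forall u\in R^n.\tag{2}$$
For a given problem and given parameters define
$$\omega_k=\sup_{u^0\ne u^*}\frac{\|u^k-u^*\|}{\|u^0-u^*\|},\qquad r=\lim_{k\to\infty}\omega_k^{1/k},\qquad T=\frac1{\ln(1/r)}.$$
Since $\omega_{j+k}\le\omega_j\omega_k$, the limit exists and $\omega_k\ge r^k$ for every $k$. The number $T$ does not depend on the norm. It counts the iterations needed, in the worst case, per unit decrease of the logarithm of the error.

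Let $T^*$ be the infimum of $T$ over all $G$, $\gamma$, and admissible $\beta$. The parameters may thus be chosen with complete knowledge of the problem. For $\kappa\ge2000$ we prove the following orders, with absolute constants in both directions.

| Problems in $\mathcal P_n(\kappa)$ | Order of $\sup T^*$ | Metric attaining it |
|---|---|---|
| $F$ affine, $\Omega=R^n$, $n\ge\kappa$ | $\kappa$ | depends on $F$ |
| all problems, $n=2$ | $\kappa^{5/3}$ | $\operatorname{diag}(\kappa^{-2/3},1)$ |
| all problems, $n\ge3$ | $\kappa^2$ | $I$ |

The upper bound in the first row holds in every dimension. It also holds locally for constrained nonlinear problems, provided that $F$ and $e(\cdot,\frac12)$ are differentiable at the solution.

In what follows we translate the problem so that $u^*=0$. We write $\|u\|_G=(u^TGu)^{1/2}$, $N_\Omega$ for the normal cone mapping, and $J$ for the rotation of the plane through $\pi/2$. The letters $c$ and $C$ denote positive constants, which are absolute except in Section 4.

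## 2. Some Basic Inequalities

Put $q=e^Td$. For admissible $\beta$ we have $q\ge\delta\|e\|^2$. From (1),
$$\|u^+-u\|_G^2=\gamma hq,\qquad \|u^+\|_G^2=\|u\|_G^2-2h\,u^Td+\gamma hq.\tag{3}$$
The operator $\mathcal F=\beta F+N_\Omega$ is maximal monotone, with $d\in\mathcal F(v)$ and $0\in\mathcal F(0)$. Hence $d^Tv\ge0$, which is He's inequality
$$u^Td\ge q.\tag{4}$$
It follows that
$$\|u\|_G^2-2h\,u^Td\le\|u^+\|_G^2\le\|u\|_G^2-(2-\gamma)h\,u^Td.\tag{5}$$

For the upper bounds we take $\beta=\frac12$, which is admissible throughout $\mathcal P_n(\kappa)$. Then $\|e-d\|\le\frac12\|e\|$.

Let $\hat e=e(u,1)$. We have $\hat e-F(u)\in N_\Omega(u-\hat e)$ and $2e-F(u)\in N_\Omega(u-e)$. Monotonicity of $N_\Omega$ gives $(\hat e-2e)^T(e-\hat e)\ge0$, and so $\|\hat e\|\le2\|e\|$. Together with (2), these facts yield
$$q\ge\tfrac12\|e\|^2,\qquad q\ge\tfrac12\|d\|^2,\qquad\|u\|\le2\kappa\|e\|\le4\kappa\|d\|.\tag{6}$$

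If $G=I$, then $h\ge\gamma/2$, and (4)–(6) give the familiar estimate
$$\|u^+\|^2\le\Big(1-\frac{\gamma(2-\gamma)}{64\kappa^2}\Big)\|u\|^2.\tag{7}$$
This is the upper bound in the last row of the table.

## 3. Metrics for Affine Problems

Let $F$ be affine, $\Omega=R^n$, and $\beta=\frac12$. Then $e$ and $d$ are linear in $u$, say $d=Du$. The construction and the proof below use only this linearity and inequalities (4) and (6).

By these inequalities the symmetric part of $D$ is positive definite. A congruence therefore turns the symmetric part into $I$ and the skew part into a direct sum of blocks $s_iJ$, $s_i\ge0$, with one extra zero if $n$ is odd. In each plane, multiply the second basis vector by $(1+s_i^2)^{-1/2}$. This produces an invertible matrix $Z$ such that $A=Z^TDZ$ is a direct sum of blocks
$$\begin{pmatrix}1&-a_i\\a_i&1-a_i^2\end{pmatrix},\qquad a_i=\frac{s_i}{\sqrt{1+s_i^2}},$$
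and possibly one block $(1)$.

Let $B$ be the symmetric part of $A$. Every block has determinant 1, so
$$0\preceq B\preceq I,\qquad\|A-B\|\le1,\qquad\|A\|\le2,\qquad\|A^{-1}\|\le2.$$
We choose
$$G=(ZZ^T)^{-1}.\tag{8}$$
In the coordinates $u=Zx$ we have $\|u\|_G=\|x\|$ and $u^Td=x^TBx$, and (1) becomes
$$x^+=x-hAx,\qquad h=\gamma q/\|Ax\|^2.$$

**Theorem 1.** *Consider a problem in $\mathcal P_n(\kappa)$ with $F$ affine and $\Omega=R^n$. The matrix (8) has condition number at most $256\kappa^2$. For $\beta=\frac12$, every $\gamma\in(0,2)$, and every $u^0$, the PC method with this matrix satisfies*
$$\|u^k-u^*\|_G\le2\exp\Big(-\frac{c\gamma(2-\gamma)k}{\kappa}\Big)\|u^0-u^*\|_G.\tag{9}$$

*Proof.* By (4) and (6), $\|x\|^2\ge u^Td\ge\|u\|^2/(32\kappa^2)$. For the reverse estimate put $w=ZA^{-1}x$. Then $\|Dw\|^2\le2w^TDw\le8\|x\|^2$, so $\|x\|^2=u^TDw\le\sqrt8\,\|u\|\|x\|$. Thus
$$(32\kappa^2)^{-1}I\preceq G\preceq8I.$$
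This proves the first assertion. With $\frac12\|d\|^2\le q\le x^TAx$, it also gives
$$\gamma/(64\kappa^2)\le h\le2\gamma.\tag{10}$$

We need only consider nonzero iterates. Put $t_k=h_0+\dots+h_{k-1}$. We first show that the error decays exponentially in $t_k$. We then show that, although a single $h_k$ may be of order $\kappa^{-2}$, their average is at least of order $\kappa^{-1}$.

*Step 1.* Let $x_{i1},x_{i2}$ be the coordinates in the $i$th plane and let $W(x)=\sum_ia_ix_{i1}x_{i2}$. Then $|W(x)|\le\frac12\|x\|^2$, and
$$W(x^+)-W(x)=h\sum_i\big[a_i^2x_{i2}^2-a_i^2x_{i1}^2-a_i(2-a_i^2)x_{i1}x_{i2}\big]+h^2W(Ax).$$
Each bracket is at least $\frac12a_i^2x_{i2}^2-3x_{i1}^2$. Moreover,
$$\sum_i a_i^2x_{i2}^2=\|x\|^2-x^TBx,\qquad \sum_i x_{i1}^2\le x^TBx,\qquad h^2|W(Ax)|\le\tfrac12\gamma hq\le h\,x^TBx.$$
Therefore
$$W(x^+)-W(x)\ge h\big(\tfrac12\|x\|^2-5x^TBx\big).$$
The function $V(x)=\|x\|^2-\frac15(2-\gamma)W(x)$ lies between $0.8\|x\|^2$ and $1.2\|x\|^2$. By (5) it satisfies $V(x^+)\le V(x)-\frac1{10}(2-\gamma)h\|x\|^2$. Hence
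$$\|x^k\|^2\le\tfrac32\exp\big(-(2-\gamma)t_k/12\big)\|x^0\|^2.\tag{11}$$

*Step 2.* A *window* is the set of indices $k$ for which $t_k$ lies in a given interval of length $10^{-3}$. We claim that any two indices in a window satisfy
$$|t_k-t_j|\le\Lambda\sqrt{h_jh_k},\qquad\Lambda=256\kappa/\gamma.\tag{12}$$
By homogeneity, assume that the first iterate of the window has $\|x\|=1$. Within the window we then have $\|x^k-x^j\|\le2|t_k-t_j|$ and $0.99\le\|x^k\|\le1$. In particular $h_k\ge\gamma\|d^k\|^2/8$, and so
$$|(x^j)^TAx^k|=|(u^j)^Td^k|\le4\kappa\|d^j\|\|d^k\|\le\tfrac18\Lambda\sqrt{h_jh_k}.$$
The same bound holds with $j$ and $k$ interchanged.

Let $j<k$, $x=x^j$, and $\Delta=t_k-t_j$. It suffices to show that one of $x^TAx^k$ and $(x^k)^TAx$ has modulus at least $\Delta/8$.

If $x^TBx>1/25$, then $(x^k)^TAx\ge1/25-4\Delta\ge\Delta/8$. Otherwise $\|Bx\|\le0.2$, while $\|Ax\|\ge0.49$. Since $\|x^k-x+\Delta Ax\|\le4\Delta^2$, we obtain
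$$x^TAx^k-(x^k)^TAx=2(x^k)^T(B-A)x\ge2\Delta\|Ax\|\big(\|Ax\|-\|Bx\|\big)-8\Delta^2\ge\Delta/4.$$
This proves (12).

*Step 3.* Let $h_j$ be the smallest steplength in a window. For $m=0,1,\dots$, group together the indices of the window with $4^mh_j\le h_k<4^{m+1}h_j$. By (12), their times $t_k$ lie in an interval of length $2^{m+2}\Lambda h_j$. These times are at least $4^mh_j$ apart. The group therefore has at most $1+2^{2-m}\Lambda$ members.

By (10), at most $1+\log_4(128\kappa^2)\le\Lambda$ groups are nonempty. So a window contains at most $9\Lambda$ indices, and
$$k+1\le9\Lambda(1000\,t_k+1).$$
Substitution in (11) gives (9). □

**Corollary 1.** *Consider a problem in $\mathcal P_n(\kappa)$ for which $F$ and $e(\cdot,\frac12)$ are differentiable at $u^*$. There is a matrix $G$ such that, for $\beta=\frac12$ and each $\gamma\in(0,2)$, estimate (9) holds, with a smaller absolute constant $c$, for all $u^0$ in a neighborhood of $u^*$.*

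*Proof.* The mapping $d$ is differentiable at $0$, and the linearizations of $e$ and $d$ inherit (4) and (6). Construct $G$ from them.

Let $\Phi$ be the map $u\mapsto u^+$, and let $\Phi_0$ be the corresponding map for the linearizations. Then $\Phi_0$ is continuous and homogeneous, and $\Phi(u)=\Phi_0(u)+o(\|u\|)$. Hence $\Phi^m(u)=\Phi_0^m(u)+o(\|u\|)$ for each fixed $m$.

By the proof of Theorem 1, some $m\le C\kappa/(\gamma(2-\gamma))$ satisfies $\|\Phi_0^m(u)\|_G\le\frac14\|u\|_G$ for all $u$. Thus $\Phi^m$ at least halves the $G$-norm in a small $G$-ball about $0$. By (5), the norm does not increase at the intermediate steps. □

The corollary applies, for example, when $\Omega$ is a polyhedron, $F$ is differentiable at $u^*$, and $-F(u^*)$ lies in the relative interior of $N_\Omega(u^*)$. In this case $P_\Omega$ is affine near $u^*-\frac12F(u^*)$.

## 4. A Metric for All Problems in the Plane

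In this section $\beta=\frac12$, and constants may depend on $\gamma$. We need a companion to (4) in which the solution is replaced by another point.

For a unit vector $w$ let
$$z(w)=(I+8\kappa\mathcal F)^{-1}(w/2).$$
By Minty's theorem [9], the resolvent of a maximal monotone operator is everywhere defined and nonexpansive, so $z(w)$ is continuous in $w$.

Write $z=z(w)$ and $y=(w/2-z)/(8\kappa)\in\mathcal F(z)$. Since $y^Tz\ge0$, we have $\|y\|\le1/(16\kappa)$. From $z=P_\Omega[z-\frac12F(z)+y]$ we get $\|e(z,\frac12)\|\le\|y\|$, and (6) gives $\|z\|\le\frac18$.

Monotonicity gives $(d-y)^T(u-e-z)\ge0$. Because $q-y^Te\ge-\frac12\|y\|^2$, it follows that
$$d^T(u-z)\ge y^Tu-y^Tz-\tfrac12\|y\|^2.$$
If $\|u\|\ge\frac12$ and the angle between $u$ and $w$ is at most $\pi/6$, then $y^Tu\ge0.15/(8\kappa)$. For such $u$ we conclude that
$$d^T(u-z(w))\ge\frac1{128\kappa}.\tag{13}$$

**Theorem 2.** *Let $1\le K\le\kappa$, $G=\operatorname{diag}(K^{-2},1)$, $\beta=\frac12$, and $\gamma\in(0,2)$. On every problem in $\mathcal P_2(\kappa)$ and from every starting point, the PC method halves $\|u-u^*\|_G$ within*
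$$C_\gamma\big(\kappa K^2+\kappa^2/K\big)$$
*iterations. For $K=\kappa^{1/3}$ this number is $O(\kappa^{5/3})$.*

*Proof.* Put $x=G^{1/2}u=(u_1/K,u_2)$ and $g=G^{-1/2}d=(Kd_1,d_2)$. Then $x^+=x-hg$ and $h\ge\gamma/(2K^2)$.

The class $\mathcal P_2(\kappa)$ is invariant under dilations. It therefore suffices to bound $N$ when $\frac12\le\|x^k\|\le1$ for $0\le k\le N$. Put $p=h\,u^Td=h\,x^Tg$. By (3)–(5),
$$\sum_{k<N}p_k\le C,\qquad\|x^+-x\|^2\le2p.\tag{14}$$
Call a step *short* if $\|x^+-x\|\le1/(100K)$. A short step has $\|u^+-u\|\le1/100$. By (14) there are at most $CK^2$ other steps, so the short steps form at most $CK^2$ runs of consecutive steps.

Along a run, interpolate linearly to obtain $x(s)$ and $u(s)$, with $s\in[k,k+1]$ during step $k$. Symbols without an argument refer to the beginning of the current step. Let $(\varrho,\varphi)$ be continuous polar coordinates of $x(s)$, and let $\psi$ be the polar angle of $u(s)$. Then $\psi=\Psi(\varphi)$, where $\Psi$ is an increasing diffeomorphism with $\Psi(\varphi+\pi)=\Psi(\varphi)+\pi$. We have $0.49\le\varrho\le1$ and $|\varrho\dot\varrho|=|x(s)^T\dot x|\le p$.

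*Step 1.* Apply (13) with $w=u(s)/\|u(s)\|$ and multiply by $h$. This gives
$$\frac h{128\kappa}\le p+\zeta^T\dot x,\qquad\zeta=G^{1/2}z(w),\qquad\|\zeta\|\le1.$$
Split $\dot x$ into radial and tangential parts and divide by $\varrho$. We obtain
$$\frac h{128\kappa}\le Cp+\zeta^T(-\sin\varphi,\cos\varphi)^T\,\dot\varphi.$$
The coefficient of $\dot\varphi$ depends only on the angle. Since $h\ge\gamma/(2K^2)$, there is a continuous function $a$ such that
$$1\le C_1\kappa K^2p+a(\psi)\dot\psi.\tag{15}$$

*Step 2.* Write $\dot u=\alpha u(s)+\dot\psi Ju(s)$, where $|\alpha|\le\|\dot u\|/\|u(s)\|\le3hK^2\|d\|$. We have $d^T\dot u=-\gamma q$, and hence $|d^Tu(s)|\le d^Tu$ by (4). Consequently
$$\tfrac12\gamma\|d\|^2\le\gamma q\le3K^2\|d\|\,p+\|d\|\,\|u(s)\|\,|\dot\psi|.$$
By (6), $\|d\|\ge1/(8\kappa)$ and $\|u(s)\|\le8\kappa\|d\|$. After enlarging $C_1$, we get
$$1\le C_1\kappa K^2p+C_1\kappa|\dot\psi|.\tag{16}$$

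Let $\bar a$ be the function $a$ truncated to the range $[-C_1\kappa,C_1\kappa]$. Then (15) remains true with $\bar a$ in place of $a$. Indeed, truncation decreases the product $a\dot\psi$ only when it replaces it by $C_1\kappa|\dot\psi|$, and then (16) applies. Integrating, we find that the number of steps in a run is at most
$$C_1\kappa K^2\sum_{\rm run}p_k+C_1\kappa\,|\psi_{\rm end}-\psi_{\rm start}|.\tag{17}$$

*Step 3.* Suppose that $\varphi$ is within $\pi/8$ of a multiple of $\pi$. Since the step is short, $|x_2|\le\frac12|x_1|$. Thus $|x_1|\ge0.4$, $\|u\|\ge0.4K$, and $\|d\|\ge K/(10\kappa)$.

If $|g_1|\ge|g_2|$, then $x^Tg=|x^Tg|\ge c\|g\|$. Otherwise $\|g\|\le\sqrt2\|d\|$, and $x^Tg\ge\frac12\|d\|^2\ge c(K/\kappa)\|g\|$. In both cases
$$|\dot\varphi|\le Ch\|g\|\le C(\kappa/K)\,p.$$
Every half turn covers a set of such angles of measure $\pi/4$. Therefore
$$|\psi_{\rm end}-\psi_{\rm start}|\le\pi+C(\kappa/K)\sum_{\rm run}p_k.$$
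Insert this in (17), sum over the runs, add the steps that are not short, and use (14). The result is $N\le C(\kappa K^2+\kappa^2/K)$. □

## 5. Lower Bounds for All Metrics

In this section $\Omega=R^n$ and $\kappa\ge2000$. For $F(u)=Mu$ we have $e=\beta Mu$ and $d=(I-\beta M)e$.

**Theorem 3.** *Let $n\ge\kappa$ and $F(u)=Mu$ with $M=\operatorname{diag}(1,\kappa^{-1},\dots,\kappa^{-1})$. This problem belongs to $\mathcal P_n(\kappa)$, and $r\ge1-4/\kappa$ for every $G$, $\gamma$, and admissible $\beta$.*

*Proof.* Membership in the class is clear. Admissibility means $\beta<1$, so $D=\beta M(I-\beta M)$ is symmetric positive definite. Choose eigenvectors $w_1,\dots,w_n$ of $G^{-1}D$ with $w_i^TDw_j=\delta_{ij}$.

On the line through $w_i$, iteration (1) is multiplication by $1-\gamma\beta\,w_i^TMDw_i$. Since $\sum_iw_iw_i^T=D^{-1}$, the numbers $w_i^TMDw_i$ have sum $\operatorname{tr}M$. One of them is therefore at most $1/n+1/\kappa\le2/\kappa$. □

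For the nonlinear examples we first find a slow linear problem for each choice of parameters. We then combine these problems into one. Put $\theta=2/\kappa$, and let $\mathcal M$ be the set of monotone $n\times n$ matrices with
$$\theta\|u\|\le\|Mu\|\le\tfrac12\|u\|,\qquad\forall u\in R^n.$$
Let $\nu_2=5/3$, and let $\nu_n=2$ for $n\ge3$.

**Lemma 1.** *Let $n\ge2$. For every $G$, $\gamma\in(0,2)$, and $\beta\in(0,2)$, there is a matrix $M\in\mathcal M$ for which $r\ge\exp(-C\kappa^{-\nu_n})$.*

*Proof.* After an orthogonal change of coordinates, $G=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ with $\lambda_1\le\dots\le\lambda_n$. Put $K^2=\lambda_2/\lambda_1$ and $t=\beta\theta$. We specify $M$ on the first two or three coordinates. On the remaining coordinates we take $M=I/8$ and start at zero.

*Step 1. A rotation.* Let $M=\theta J$ on the first two coordinates. Then
$$d=tJu+t^2u,\qquad q=u^Td=t^2\|u\|^2\le\|d\|^2.$$
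Hence $h\le\gamma\lambda_2$, and (5) gives
$$r^2\ge1-2\gamma t^2K^2.\tag{18}$$

We also claim that
$$r\ge\exp(-20Kt^2)\qquad\text{if }Kt\le\tfrac18.\tag{19}$$
In the coordinates $x=G^{1/2}u$ the step is $x^+=x-\gamma(x^T\hat g)\hat g$, where $\hat g$ is the unit vector along $G^{-1/2}d$. The number $\alpha=x^T\hat g/\|x\|$ satisfies $0<\alpha\le Kt$, and
$$\|x^+\|^2=\big(1-\gamma(2-\gamma)\alpha^2\big)\|x\|^2,\qquad|\det(x,x^+)|=\gamma\alpha\sqrt{1-\alpha^2}\,\|x\|^2.$$
The determinant is continuous and nonzero on the punctured plane. Thus $x$ always turns in the same sense, through an angle $|\Delta\varphi|\ge\gamma\alpha/2$. It follows that
$$\ln\big(\|x\|/\|x^+\|\big)\le2\gamma\alpha^2\le4Kt\,|\Delta\varphi|.$$

In the original coordinates, $\|u^+-u\|\le\gamma qK/\|d\|\le\|u\|/4$. From $d^T(u^+-u)=-\gamma q$ and $Ju=d/t-tu$ we get $|(Ju)^T(u^+-u)|\le\frac94t\|u\|^2$. So $u$ turns through at most $5t$ in one step. The total turning angles of $x$ and $u$ differ by at most $\pi$. Hence $\ln(\|x^0\|/\|x^k\|)\le4Kt(5kt+\pi)$, which proves (19).

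*Step 2. An oscillating coordinate.* Suppose that
$$K^2\ge320/(\gamma\beta).\tag{20}$$
Write $u=(s,w)$, where $s$ is the first coordinate, and take $M=\frac18\oplus M'$. Here $M'$ is either the scalar $\theta$ on the second coordinate or, if $n\ge3$, the matrix $\theta J$ on the second and third coordinates. We construct a trajectory on which the oscillation of $s$ keeps $h$ small.

Let $e',d'$ be the $w$-components of $e,d$, and let $q'=e'^Td'$. In both cases $q'$ is a positive constant times $\|w\|^2$, and
$$\|d'\|^2\le\tfrac32q',\qquad\|d'\|\le2t\|w\|.$$
Put $b=\beta/8<\frac14$ and $a=\gamma b<\frac12$. For $w\ne0$ define
$$\eta=\frac{b(1-b)h}{\lambda_1},\qquad\xi=\frac{b^2(1-b)s^2}{q'},\qquad\epsilon=\frac{\lambda_1\,d'^TG^{-1}d'}{(1-b)q'}.$$
Substitution in (1), together with (20), gives
$$s^+=(1-\eta)s,\qquad\eta=a\,\frac{\xi+1}{\xi+\epsilon},\qquad0<\epsilon\le\frac2{K^2}\le\frac a{20}.$$
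Whenever $\eta\le10$, we have
$$h\le107\lambda_1/\beta,\qquad\|w^+-w\|\le214\,\theta\|w\|,\tag{21}$$
so that $w^+\ne0$ and $(q')^+\le2q'$. The values $\eta=1$ and $\eta=10$ behave as follows.

- If $\eta=1$, then $\xi^+=0$, and so $\eta^+\ge20$.
- If $\eta=10$, then $\xi\ge a/20$. Hence $\xi^+\ge81\xi/2\ge2a$, and so $\eta^+\le a+a/\xi^+\le1$.

Fix $w^0\ne0$. As $s^0$ increases from $0$ to $\infty$, the number $\eta_0$ passes continuously from a value at least 20 to the limit $a<1$. Some compact interval $I_0$ of values of $s^0$ is therefore mapped by $\eta_0$ onto $[1,10]$.

Suppose that $\eta_k$ maps $I_k$ onto $[1,10]$. Then $\eta_{k+1}$ is continuous on $I_k$, and it takes both a value at least 20 and a value at most 1. It thus maps a compact subinterval $I_{k+1}$ onto $[1,10]$. A point of $\bigcap_kI_k$ gives an infinite trajectory on which (21) always holds.

On this trajectory,
$$\|w^+\|_G^2\ge\|w\|_G^2-2h\,w^Td',\qquad\|w\|_G^2\ge\lambda_2\|w\|^2.$$
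In the scalar case $w^Td'\le t\|w\|^2$, and in the rotation case $w^Td'=t^2\|w\|^2$. Consequently
$$r^2\ge1-214\,\theta/K^2\quad\text{for }M'=\theta,\qquad r^2\ge1-428\,\theta^2\quad\text{for }M'=\theta J.\tag{22}$$

*Step 3. Choice of $M$.* If (20) fails, then (18) gives $r^2\ge1-1280\,\theta^2$. If (20) holds and $n\ge3$, we use the second bound in (22). If (20) holds and $n=2$, we use (19) when $K\le\kappa^{1/3}$ and the first bound in (22) when $K>\kappa^{1/3}$. □

**Theorem 4.** *For every $n\ge2$ and $\kappa\ge2000$ there is a problem VI$(R^n,F)$ in $\mathcal P_n(\kappa)$, with solution $0$, that has the following property. For every $G$, $\gamma$, and admissible $\beta$, every $k$, and every neighborhood $U$ of $0$,*
$$\sup_{u^0\in U\setminus\{0\}}\frac{\|u^k\|}{\|u^0\|}\ge\begin{cases}\exp(-Ck/\kappa^{5/3}),&n=2,\\ \exp(-Ck/\kappa^2),&n\ge3.\end{cases}$$

*Proof.* For $M\in\mathcal M$ and $0<\mu\le1$ put $M[\mu]=(1-\mu)M+\frac12\mu I$. Then $\|M[\mu]\|\le\frac12$ and
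$$u^TM[\mu]u\ge\tfrac12\mu\|u\|^2,\qquad\|M[\mu]u\|^2\ge\big((1-\mu)^2\theta^2+\tfrac14\mu^2\big)\|u\|^2\ge\kappa^{-2}\|u\|^2.\tag{23}$$

Choose a sequence $M_1,M_2,\dots$ in $\mathcal M$ that has every element of $\mathcal M$ as a cluster point. Divide $[0,\infty)$ into consecutive, sufficiently long intervals $S_1,S_2,\dots$. Choose a smooth function $\mu:[0,\infty)\to(0,1]$ such that

- $|\mu'|\le\mu/2$;
- $\mu=1$ near the endpoints of each $S_j$;
- $\mu=1/j$ on a subinterval of $S_j$ of length $j$.

Define $F(0)=0$, $F(u)=u/2$ for $\|u\|\ge1$, and
$$F(u)=M_j[\mu(\sigma)]\,u\qquad\text{when }\sigma=-\ln\|u\|\in S_j.\tag{24}$$
This mapping is continuous, and it is smooth away from $0$. In the region (24) its Jacobian is
$$M_j[\mu]-\mu'\big(\tfrac12I-M_j\big)\frac{uu^T}{\|u\|^2}.$$
The second term has norm at most $\mu/2$. By (23), $F$ is therefore monotone and 1-Lipschitz, and it satisfies (2). Since $F(u)=u/2$ outside the unit ball, every admissible $\beta$ is less than 2.

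Now fix the parameters and take $M$ from Lemma 1. Along a subsequence, $M_j[1/j]\to M$. Consider a trajectory $u^0,\dots,u^k$ of the linear problem $M$ with $u^k\ne0$. Because $\|\beta M\|<1$, its iterates, its points $v$, and its directions $d$ are all nonzero. The trajectories for $M_j[1/j]$ from the same starting point therefore converge to it, and their points $u$ and $v$ eventually lie in a fixed spherical shell.

The mapping $F$ coincides with $M_j[1/j]$ on a shell whose radii have ratio $\exp(j)$, and these shells shrink to $0$. Iteration (1) is homogeneous for a linear problem. For large $j$, a multiple of the trajectory for $M_j[1/j]$ is thus a trajectory for $F$ that starts in $U$.

It follows that the supremum in the theorem is at least the number $\omega_k$ of the linear problem $M$. That number is at least $r^k$, and Lemma 1 completes the proof. □

Theorems 1–4 and (7) establish the table in Section 1. Theorem 4 also shows that differentiability cannot be dropped from Corollary 1.

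Nor can Corollary 1 be made global. If we use $\sigma=\ln\|u\|$ in (24) and put $F(u)=u/2$ inside the unit ball, we obtain a $C^\infty$ mapping with the same lower bounds for $\omega_k$.

## 6. Relationship to Some Existing Results

Special choices of $G$ for linear problems were proposed by He [7]. Solodov and Tseng [11] also allow a scaling matrix, and they prove linear convergence under an error bound. Estimate (7) is an instance of that argument. Cai, Gu, and He [5] later obtained an ergodic $O(1/k)$ rate for PC methods. These results do not identify the best metric, and we know of no earlier result that determines the order attainable by (1) when $G$ is optimized.

The closest lower bounds are those of Azizian et al. [3], of order $\kappa^2$, and of Golowich, Pattathil, and Daskalakis [6], for sublinear rates. They concern stationary linear iterations with structured coefficient matrices. Iteration (1) is outside these classes, since its steplength depends on the iterate and $G$ may depend on the problem in any way. Theorem 1 shows that the order $\kappa^2$ does in fact fail as a lower bound on affine equations. Theorem 4 restores it for nonlinear problems from dimension three on.

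Other algorithms attain linear dependence on the condition number, by momentum for bilinear games [4] and by restarts for sharp primal-dual problems [2]. Theorem 1 attains it with He's iteration unchanged, so no past iterates are stored and the $G$-distance to the solution decreases at every step.

Several ingredients have classical sources. Normalizing a matrix by its symmetric part is used by Widlund [14]. For bilinear saddle point problems, (8) is akin to the Schur complement preconditioner of Murphy, Golub, and Wathen [10]. The mixed term $W$ is the usual device of hypocoercivity [13]. The oscillation in Lemma 1 is related to the zigzagging of steepest descent analyzed by Akaike [1]. What the prescribed steplength requires in addition is the counting of small steps, which is done in (12) and (17).

Theorem 1 is an existence result, since computing (8) is in general as expensive as solving the linear system. The large condition number of this metric is unavoidable. By (19), for $\beta=\frac12$ and the planar problem $M=\theta J$, a metric of condition number $K^2\le\kappa^2/64$ has $T\ge\kappa^2/(20K)$. In particular, a choice such as $(I+M^T)(I+M)$, which is a multiple of $I$ for this problem, gains nothing. The metric of Theorem 2, in contrast, uses no information about the problem except $\kappa$.

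Our lower bounds concern fixed $G$ and $\gamma$, a fixed admissible $\beta$, the steplength in (1), and the worst starting point. They do not cover metrics that change during the iteration, or a linesearch that starts from an inadmissible $\beta$.

## References

1. Akaike, H. (1959), On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method, Annals of the Institute of Statistical Mathematics, 11:1–16.
2. Applegate, D., Hinder, O., Lu, H., Lubin, M. (2023), Faster first-order primal-dual methods for linear programming using restarts and sharpness, Mathematical Programming, 201:133–184.
3. Azizian, W., Mitliagkas, I., Lacoste-Julien, S., Gidel, G. (2020), A tight and unified analysis of gradient-based methods for a whole spectrum of differentiable games, Proceedings of AISTATS 2020.
4. Azizian, W., Scieur, D., Mitliagkas, I., Lacoste-Julien, S., Gidel, G. (2020), Accelerating smooth games by manipulating spectral shapes, Proceedings of AISTATS 2020.
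5. Cai, X., Gu, G., He, B. S. (2014), On the $O(1/t)$ convergence rate of the projection and contraction methods for variational inequalities with Lipschitz continuous monotone operators, Computational Optimization and Applications, 57:339–363.
6. Golowich, N., Pattathil, S., Daskalakis, C. (2020), Tight last-iterate convergence rates for no-regret learning in multi-player games, Advances in Neural Information Processing Systems, 33; arXiv:2010.13724.
7. He, B. S. (1994), Solving a class of linear projection equations, Numerische Mathematik, 68:71–80.
8. He, B. S. (1997), A class of projection and contraction methods for monotone variational inequalities, Applied Mathematics and Optimization, 35:69–76.
9. Minty, G. J. (1962), Monotone (nonlinear) operators in Hilbert space, Duke Mathematical Journal, 29:341–346.
10. Murphy, M. F., Golub, G. H., Wathen, A. J. (2000), A note on preconditioning for indefinite linear systems, SIAM Journal on Scientific Computing, 21:1969–1972.
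11. Solodov, M. V., Tseng, P. (1996), Modified projection-type methods for monotone variational inequalities, SIAM Journal on Control and Optimization, 34:1814–1830.
12. Sun, D. F. (1996), A class of iterative methods for solving nonlinear projection equations, Journal of Optimization Theory and Applications, 91:123–140.
13. Villani, C. (2009), Hypocoercivity, Memoirs of the American Mathematical Society, 202, no. 950.
14. Widlund, O. (1978), A Lanczos method for a class of nonsymmetric systems of linear equations, SIAM Journal on Numerical Analysis, 15:801–812.
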